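# Computable oracle inequalities for mixtures of multilocus genotypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized maximum likelihood in Hardy–Weinberg mixtures satisfies an oracle inequality whatever the distribution of the data, but no efficient way of computing it is known. We ask which oracle inequalities can be reached in polynomial time. For models whose allele frequencies are bounded below by a fixed constant, we construct a polynomial-time estimator with the following property. For every true distribution and every number $K$ of populations, its total variation risk is at most a power of $2K$ times the $(1-\gamma)$-th power of the bias, plus a remainder that is small at polynomial sample sizes. Here $\gamma>0$ is fixed but arbitrary. The leading constant does not depend on the number of loci, and no separation is assumed. The squared Hellinger risk is thus controlled by nearly the square root of the Kullback–Leibler bias. Conversely, we prove that polynomial statistical query estimators, a class that contains ours, cannot improve on this square root, even with two populations, and must lose a power of $K$.

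## 1. Introduction

This article concerns density estimation for multilocus genotypes drawn from a structured population. The standard model is a mixture of $K$ populations, each in Hardy–Weinberg and linkage equilibrium (Pritchard, Stephens and Donnelly, 2000). It is only an approximation, since real samples contain inbred, admixed and mistyped individuals.

Bontemps and Toussile (2013) therefore treat the choice of the model as an oracle problem. Using the theory of Massart (2007), they show that a penalized maximum likelihood estimator based on $n$ individuals and $L$ loci satisfies an inequality of the form

$$
\mathrm E\,h^2(P_0,\widehat P)\le C\inf_{(K,S)}\Big\{\mathrm{KL}(P_0,\mathcal M_{(K,S)})+\frac{D_{(K,S)}\ln(nL)}{n}\Big\}.\tag{1}
$$

Here $S$ is the set of clustering loci, $D_{(K,S)}$ is the dimension of the model, and the true distribution $P_0$ is arbitrary. The inequality requires a nearly global maximization of the likelihood. Their implementation relies on EM and a stepwise search, which do not guarantee this. It is then natural to ask how much of (1) holds for an estimator that can be computed.

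Algorithms with guarantees for mixtures of product distributions mostly assume that the model is true. Those of Feldman, O'Donnell and Servedio (2008) and Chen and Moitra (2019) are polynomial for fixed $K$, and Gordon et al. (2024) identify the parameters under separation. For Gaussian location mixtures, Liu and Li (2022) and Diakonikolas and Kane (2024) obtain running times polynomial in $K$, under separation or with means in a ball of radius $O(\sqrt{\ln K})$; see also Do and Dao (2026). Dimension-free guarantees under misspecification are known for mixtures of two balanced product distributions (Diakonikolas et al., 2016) and for a fixed number of Gaussian components (Bakshi et al., 2022; Liu and Moitra, 2022). We are not aware of such a guarantee, without separation, in time polynomial in $K$.

We prove two results. Theorem 1 is an oracle inequality for a polynomial-time estimator, relative to the models whose allele frequencies exceed a fixed threshold. Such a threshold also appears in the models of Bontemps and Toussile. The bias term of (1) is replaced by $(2K)^{C}\,\mathrm{KL}^{(1-\gamma)/2}$, with $C$ independent of $L$, and the remainder is polynomially larger. Theorem 2 shows that both changes to the bias term are necessary for statistical query estimators. In that class, (1) cannot be attained at polynomial cost, and the critical exponent of the bias is exactly $1/2$.

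Several ingredients have antecedents.

- Recursive compression of tensors to $K$ dimensions comes from Liu and Li (2022) and Diakonikolas and Kane (2024).
- Lemma 1 is a version of the spectral filter of Diakonikolas et al. (2016), close to that of Goel et al. (2024).
- Lists of candidates are pruned in Diakonikolas, Kane and Stewart (2018), and are maintained one coordinate at a time in Bakshi et al. (2025).
- Appendix B uses the form of the tangent space to tensor trains (Holtz, Rohwedder and Schneider, 2012).
- The lower bound combines the orthogonality argument of Blum et al. (1994) with moment matching on hidden coordinates (Diakonikolas, Kane and Stewart, 2017; Chen and Moitra, 2019; Diakonikolas, Kane and Sun, 2022).

Section 2 describes the models and the computational framework. Section 3 states and proves the main results. Section 4 gives an application to Gaussian mixtures. The appendices establish the three propositions behind Theorem 1.

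## 2. Models and methods

### 2.1. Framework

We observe $n$ independent genotypes with an arbitrary distribution $P_0$. A genotype consists of an unordered pair of alleles in $\{1,\dots,A_l\}$ at each locus $l\le L$.

Let $\mathcal Y=\prod_l\{1,\dots,A_l\}$. Ordering the two alleles at random, independently at each locus, turns a genotype into a pair $(Y,Y')\in\mathcal Y^2$. This identifies genotype distributions with the distributions on $\mathcal Y^2$ that are invariant under exchanging the two alleles of any locus. The identification preserves all the divergences below, and we use it throughout.

Fix $b\in(0,1/2]$ and assume $2\le A_l\le1/b$. A product distribution is *regular* if all its marginal probabilities are at least $b$. The model with $K$ populations is

$$
\mathcal M_K^b=\Big\{\sum_{k=1}^K\pi_k\,p_k\otimes p_k:\ \pi\text{ a probability vector},\ p_k\text{ regular product distributions on }\mathcal Y\Big\}.
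$$

It contains the thresholded models $\mathcal M_{(K,S)}$ for all $S$, so we omit $S$.

For a signed measure $u$, write $u(f)=\sum_xu(x)f(x)$ and $\|u\|_1=\sum_x|u(x)|$. The Euclidean norm is $|\cdot|$. With $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, we have

$$
h^2(P,Q)\le\|P-Q\|_1\le\sqrt{2\,\mathrm{KL}(P,Q)}.\tag{2}
$$

The distance or divergence to a model is the infimum over its elements.

### 2.2. Computable estimators

Running time counts arithmetic operations on real numbers, square roots, comparisons and uniform random draws.

A *statistical query* of tolerance $\tau$ submits a function $f$ with values in $[-1,1]$ and receives any number within $\tau$ of $P_0(f)$ (Kearns, 1998). A statistical query estimator accesses $P_0$ only in this way. It may be adaptive and randomized. An EM iteration, for example, uses the data only through averages of bounded functions.

## 3. Oracle inequalities in polynomial time

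### 3.1. Main results

**Theorem 1.** *Let $b\in(0,1/2]$ and $\gamma\in(0,1)$. There are a constant $C=C(b,\gamma)$ and a randomized estimator $\widehat P$, computed in at most $C(nL)^C$ operations, such that for every $P_0$,*

$$
\mathrm E\|\widehat P-P_0\|_1\le\inf_{K\ge1}\,(2K)^C\Big(\|P_0-\mathcal M_K^b\|_1+Ln^{-1/C}\Big)^{1-\gamma}.
$$

*In particular,*

$$
\mathrm E\,h^2(P_0,\widehat P)\le\inf_{K\ge1}\,(2K)^C\Big(\sqrt{2\,\mathrm{KL}(P_0,\mathcal M_K^b)}+Ln^{-1/C}\Big)^{1-\gamma}.
$$

*One can sample from $\widehat P$ in expected polynomial time, and evaluate it up to its normalizing constant in polynomial time. The estimator can also be implemented with at most $n$ statistical queries of tolerance $1/n$.*

**Theorem 2.** *Suppose that all loci are biallelic. Let $\kappa\ge1$ and $K\ge2$ be integers and let $\varepsilon\in(0,1)$. Put $s=\lceil16\ln(100K/\varepsilon)\rceil$ and $\Lambda=(2s)^{6\kappa}$, and assume $\varepsilon\Lambda\le1/4$. Let $L$ be large enough in terms of $\kappa,K,\varepsilon$. For every estimator making at most $L^\kappa$ statistical queries of tolerance $L^{-\kappa}$, there are a distribution $P_0$ and admissible answers such that*

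$$
\mathrm{KL}(P_0,\mathcal M_K^{1/4})\le\frac{3\Lambda\varepsilon^2}{K},\qquad \mathrm E\,h^2(P_0,\widehat P)\ge\frac{\varepsilon}{12}.
$$

We make the following comments.

- Suppose that an estimator as in Theorem 2 satisfies $\mathrm E\,h^2\le CK^u\,\mathrm{KL}(P_0,\mathcal M^{1/4}_K)^v+o(1)$, uniformly in $P_0$ as $L\to\infty$, for each $K$, where $v>0$. Taking $K=2$ and $\varepsilon\to0$ gives $v\le1/2$. Taking $\varepsilon=(\ln K)^{-12\kappa}$ and $K\to\infty$ gives $u\ge v$. Theorem 1, with $n$ a large power of $L$, attains every $v<1/2$ with a finite $u$.
- Any procedure that needs $N$ observations under the model tolerates a bias much smaller than $1/N$. That tolerance vanishes as $L$ grows, whereas the bias term of Theorem 1 does not involve $L$.
- The estimator is a reweighted Hardy–Weinberg mixture and need not belong to any of the models. It estimates the density and does not return a partition of the individuals.
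- The constant $C$ is large, and the remainder is larger than that of (1). We do not claim that the procedure is practical.

### 3.2. A general tool for misspecified mixtures

In this subsection, in Propositions 1–3 and in the appendices, we fix $K$, a number $\eta\in(0,1/2]$ and an integer $m\ge2$. We assume

$$
\|P_0-M\|_1\le\eta,\qquad M=\sum_k\pi_k\,p_k\otimes p_k\in\mathcal M_K^b,\tag{3}
$$

and we put $\theta_k=\eta/\pi_k$. The procedures know $K$, $\eta$, $m$ and $b$.

The letter $C$ denotes constants depending only on $b$ and $m$. *Polynomial* means at most $(2KL/\eta)^C$, and *computable* means computable in polynomial time. We write

$$
X\lesssim Y\quad\text{when}\quad X\le(2K)^C\eta^{-c/m}\,Y,
$$

where $c$ is an **absolute** constant. This notation never hides a dependence on $L$. The hidden constants are explicit, so the procedures may use them.

We shall estimate polynomially many expectations of polynomially bounded functions, under $P_0$ or under distributions that we can sample. With fresh draws for each, Hoeffding's inequality gives any inverse polynomial accuracy for all of them, outside an event of probability $\eta$. In the analysis we replace an inaccurate estimate by the exact value, which changes the run with probability at most $\eta$. Spectral decompositions are computed by Jacobi's method. It yields the exact decomposition of a matrix at inverse polynomial distance, and we include this distance in the estimation error.

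**Lemma 1.** *Let $P$ and $\nu$ be distributions under which expectations can be estimated. Let $F$ be a computable map into $\mathbb R^d$ with $\|\langle a,F\rangle\|_{L^{2m}(\nu)}\le|a|$ for all $a$. Let $\delta\in(0,1]$, with $d$ and $1/\delta$ polynomial. One can construct a computable $\{0,1\}$-valued function $w$ such that*

$$
\nu(w=0)\le\delta,\qquad P\big(w\langle a,F\rangle^{2m}\big)\le5/\delta\quad\text{for all }|a|=1.
$$

*Proof.* Start from $w=\mathbf 1\{|F|^2\le2d/\delta\}$, which removes $\nu$-mass at most $\delta/2$. Put $\Phi=F^{\otimes m}\mathbf 1\{|F|^2\le2d/\delta\}$, so that $|\Phi|^2\le B:=(2d/\delta)^m$.

At each step, let $\sigma=wP-(2/\delta)\nu$ and estimate $\sigma(\Phi\Phi^\top)$ within $1/2$ in operator norm. Stop if the largest estimated eigenvalue is at most $5/2$. Otherwise its eigenvector gives a function $f=\langle v,\Phi\rangle$ with $\sigma(f^2)\ge2$. Then

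$$
\sum_{1\le j\le B}\sigma(f^2\ge j)=\sigma(\lfloor f^2\rfloor)\ge1 .
$$

By estimating these terms, we find a set $E=\{f^2\ge j\}$ with $P(w\mathbf 1_E)\ge1/(2B)+(2/\delta)\nu(E)$. Set $w=0$ on $E$ and repeat.

The removed $P$-masses sum to at most one. Hence there are at most $2B$ steps, and they remove $\nu$-mass at most $\delta/2$. At termination, evaluating the quadratic form at $a^{\otimes m}$ gives the bound $3+2/\delta$. ∎

The next lemma uses diploidy. The filter acts on each of $Y$ and $Y'$ separately, so their cross moment under the model keeps rank at most $K$.

**Lemma 2.** *Let $q$ be a regular product distribution on $\mathcal Y$, and let $F$ satisfy the assumptions of Lemma 1 with $\nu=q$. One can compute an orthogonal projection $\Pi$ of rank $\min(K,d)$ such that, for every $k$,*

$$
|(I-\Pi)\,p_k(F)|^2\lesssim\|p_k/q\|_{L^2(q)}^2\,\theta_k .
$$

*The same holds after restriction to any subset of the loci.*

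*Proof.* Let $P$ be the common marginal of $Y$ and $Y'$ under $P_0$. Apply Lemma 1 with $\delta=\eta^4$. Let $\Pi$ project on the leading eigenvectors of an estimate, within $\eta$, of the symmetric matrix

$$
G=P_0\big(w(Y)w(Y')F(Y)F(Y')^\top\big).
$$

The filter controls moments under $P_0$ but not under $M$, so we first trim $M$. Write $\min(P_0,M)=\omega M$ and $\eta_k=\pi_k(p_k\otimes p_k)(1-\omega)$. Then $\sum_k\eta_k\le\eta$. Put $c_k=p_k(w)$ and

$$
w_k(y)=w(y)\,\mathbf 1\Big\{\sum_{y'}p_k(y')w(y')\omega(y,y')\ge c_k/2\Big\},\qquad M'=\sum_k\pi_k(w_kp_k)\otimes(w_kp_k).
$$

If $w(y)=1$ and $w_k(y)=0$, then $\sum_{y'}p_k(y')(1-\omega(y,y'))\ge c_k/2$. Therefore

$$
\pi_kc_k\,p_k(w-w_k)\le2\eta_k.\tag{4}
$$

It follows that $\|(w\otimes w)M-M'\|_1\le4\eta$. So $\Delta=(w\otimes w)P_0-M'$ satisfies $\|\Delta\|_1\le5\eta$.

By the definition of $w_k$, the marginal of $M'$ at $y$ is at most

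$$
\sum_k\pi_kp_k(y)w_k(y)c_k\le2w(y)\sum_{y'}(\omega M)(y,y')\le2w(y)P(y).
$$

Both marginals of $|\Delta|$ are thus at most $3wP$. For $f=\langle a,F\rangle$ with $|a|=1$, Hölder's inequality gives

$$
|\Delta(f\otimes f)|\le(5\eta)^{1-1/m}\big(3P(wf^{2m})\big)^{1/m}\le15\eta^{1-5/m}.
$$

The estimate of $G$ is therefore within $\zeta=16\eta^{1-5/m}$ of $\sum_k\pi_kv_kv_k^\top$, where $v_k=p_k(w_kF)$. This matrix is positive semidefinite of rank at most $K$. The discarded eigenvalues of the estimate are at most $\zeta$, and so $\pi_k|(I-\Pi)v_k|^2\le2\zeta$.

It remains to compare $v_k$ with $p_k(F)$. Let $r=\|p_k/q\|_{L^2(q)}\ge1$. We have $1-c_k\le r\eta^2$, and (4) gives

$$
p_k(1-w_k)\le2(1-c_k)+2\theta_k\le4r\theta_k .
$$

Also $p_k(f^2)\le r\|f\|_{L^4(q)}^2\le r$. By Cauchy–Schwarz, $|p_k(F)-v_k|^2\le4r^2\theta_k$. The last assertion holds because marginalization preserves (3). ∎

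### 3.3. Proof of Theorem 1

The first step locates each population of sufficient weight. For product distributions $p$ and $q$, let $|p-q|$ be the Euclidean distance between their vectors of allele frequencies.

**Proposition 1.** *There are a threshold $\eta_1\lesssim\eta$ and a polynomial-time procedure that returns at most $2K$ regular product distributions. With probability at least $1-\eta$, every $p_k$ with $\pi_k\ge\eta_1$ satisfies $|p_k-q|^2\le C\ln(2K)$ for one of the returned distributions $q$.*

Around these references, Lemma 2 approximates $p_k$ with an error of order $\sqrt{\theta_k}$. The second step squares this error, which suffices because $\sum_k\pi_k\theta_k\le K\eta$. Call a function on $\mathcal Y^2$ *additive* if it is a sum of functions of one of the $2L$ coordinates.

**Proposition 2.** *One can construct in polynomial time $N\lesssim1$ pairs $(Q_i,F_i)$, where $Q_i=q_i\otimes q_i$ is regular and $F_i$ is computable with $\|F_i\|_{L^2(Q_i)}\le1$. With probability at least $1-3K\eta$, there exist additive functions $\ell_i$ such that*

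$$
\Big\|P_0-\sum_{i\le N}Q_iF_i\ell_i\Big\|_1\lesssim\eta,\qquad\|\ell_i\|_{L^2(Q_i)}\lesssim1.\tag{5}
$$

The third step fits this linear model, whose dimension grows with $L$.

**Proposition 3.** *Assume (5) and let $\mu=N^{-1}\sum_iQ_i$. One can construct in polynomial time a signed measure $\widehat u$ such that $\widehat u/\mu$ is computable and polynomially bounded, and $\|\widehat u-P_0\|_1\lesssim\eta$.*

These propositions are proved in Appendices A, B and C. Choose $m$ so that the final exponent $c/m$ is at most $\gamma$. Under (3), we obtain

$$
\|\widehat u-P_0\|_1\le(2K)^C\eta^{1-\gamma}\quad\text{with probability at least }1-4K\eta.\tag{6}
$$

Take $C_0\ge2$ such that $(2KL/\eta)^{C_0}$ bounds the running time, the inverse tolerances and $|\widehat u/\mu|$. We enforce these bounds even when (3) fails, by stopping the run or clipping its output.

Run the procedure for all $K\ge1$ and all $\eta\in\{2^{-j}:j\ge1\}$ with $(2KL/\eta)^{C_0}\le n^{1/4}$. There are at most $n^{1/4}$ candidates $\widehat u_j$, and they use at most $n^{1/2}$ observations. If there is no candidate, return any regular Hardy–Weinberg distribution.

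We select a candidate by minimum distance (Devroye and Lugosi, 2001). For each function $f=\operatorname{sign}(\widehat u_i-\widehat u_{i'})$, estimate $P_0(f)$ from the remaining observations and each $\widehat u_j(f)$ from $n$ simulated draws. The largest error $\Delta$ on the differences $\widehat u_j(f)-P_0(f)$ has $\mathrm E\Delta\le Cn^{-1/5}$. Let $\widehat u$ minimize the estimate of $\max_f|\widehat u_j(f)-P_0(f)|$. Testing with $\operatorname{sign}(\widehat u-\widehat u_j)$ gives

$$
\|\widehat u-P_0\|_1\le3\min_j\|\widehat u_j-P_0\|_1+4\Delta.
$$

To obtain a genotype distribution, let $g=(\widehat u/\mu)_++1/n$, where $\mu$ is the reference of the selected candidate. For each locus, choose once and at random whether its alleles are listed in increasing or in decreasing order. Let $\tilde g(x)$ be the value of $g$ at the resulting ordering of the genotype $x$. This ordering is uniform for each $x$, and $P_0/\mu$ depends only on the genotype. Hence, averaging over the choice,

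$$
\mathrm E\|\tilde g\mu-P_0\|_1=\|g\mu-P_0\|_1\le\|\widehat u-P_0\|_1+1/n.
$$

Let $\widehat P$ be proportional to $\tilde g\mu$. Normalization at most doubles the error, and $\widehat P$ can be sampled by rejection from $\mu$.

Finally fix $K$. Let $\eta$ be the smallest power of two that is at least $\max\{\|P_0-\mathcal M_K^b\|_1,\ 2KLn^{-1/(4C_0)}\}$. If $\eta>1/2$, the asserted bound is trivial for large $C$. Otherwise $(K,\eta)$ is a candidate satisfying (3), and (6) gives the first inequality of the theorem. The second follows from (2). The data were used only through at most $n$ estimates of expectations, and accuracy $1/n$ after rescaling to $[-1,1]$ is enough for each. ∎

### 3.4. Proof of Theorem 2

Code the alleles by $\pm1$, and let $U$ be uniform on $\{\pm1\}^{2L}$. Take $K-1$ disjoint blocks of $s$ loci. Let $R_j=\prod(1+z_i/2)$, where the product is over the $2s$ coordinates of block $j$. Then

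$$
M=\Big(1-\varepsilon+\frac{\varepsilon}{K-1}\sum_jR_j\Big)U\in\mathcal M_K^{1/4}.
$$

Let $\varphi_j$ be the sum of the terms of degrees $1$ to $6\kappa$ in $R_j$. Both $\sup|\varphi_j|$ and $U(\varphi_j^2)$ are at most $\sum_{i=1}^{6\kappa}s^i/i!\le\Lambda$. Define

$$
P=M-\frac{\varepsilon}{K-1}\sum_j\varphi_j\,U.
$$

Since $\varepsilon+\varepsilon\Lambda\le1/2$, this is a probability distribution, and $P\ge\frac{\varepsilon}{K-1}\sum_jR_jU$. It is invariant under the exchange of alleles. The $\varphi_j$ are orthogonal in $L^2(U)$, so

$$
\mathrm{KL}(P,M)\le\chi^2(P,M)\le\frac{\varepsilon^2\Lambda}{(1-\varepsilon)(K-1)}\le\frac{3\Lambda\varepsilon^2}{K}.
$$

We now hide the blocks. Put $S=(K-1)s$. For large $L$, choose a prime $p\ge S$ in $[L/(2S),L/S]$, and index $Sp$ of the loci by $\{1,\dots,S\}\times\mathbb F_p$. For each polynomial $I$ of degree at most $3\kappa$ over $\mathbb F_p$, let $P_I$ be the distribution above, built on the loci $(i,I(i))$. There are $p^{3\kappa+1}$ such instances, and any two share at most $3\kappa$ loci.

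Every monomial of $P_I/U-1$ involves more than $3\kappa$ loci of $I$. This has two consequences.

First, the functions $P_I/U-1$ are orthogonal in $L^2(U)$, with squared norms at most $(5/4)^{2s}$. By Bessel's inequality, a query $f$ has $|P_I(f)-U(f)|>L^{-\kappa}$ for at most $(5/4)^{2s}L^{2\kappa}$ instances.

Second, for $I'\ne I$, the marginal of $P_{I'}$ on the loci of $I$ is uniform. Let $E_I$ be the event that the coordinates of some block of $I$ have average at least $1/4$. Hoeffding's inequality gives

$$
P_{I'}(E_I)\le Ke^{-s/16}\le\varepsilon/100,\qquad P_I(E_I)\ge0.99\,\varepsilon .
$$

Hence $h(P_I,P_{I'})\ge0.89\sqrt\varepsilon$. Any distribution is therefore at squared Hellinger distance at least $\varepsilon/6$ from all the $P_I$ except possibly one.

Answer $U(f)$ whenever this is admissible, and fix the internal randomness of the estimator. For all but $(5/4)^{2s}L^{3\kappa}$ instances, the run is the same as under $U$. For all but one of those, the loss is at least $\varepsilon/6$. When $L$ is large, this covers half of the $p^{3\kappa+1}$ instances. Averaging over the instances and the randomness completes the proof. ∎

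## 4. Application to Gaussian mixtures

Because the leading constant of Theorem 1 is free of $L$, a continuous variable can be represented by many loci at no cost in the bias term.

**Corollary 1.** *Let $\gamma,\varepsilon\in(0,1)$ and $R\ge1$. Let $P_0$ be any distribution on $\mathbb R^d$, and let $\eta$ be its $L^1$ distance to the mixtures $\sum_{k\le K}\pi_k\mathcal N(\mu_k,I)$ with $|\mu_k|\le R$. With $(2KdR/\varepsilon)^{C(\gamma)}$ observations and operations, one can construct a sampler for a distribution $\widehat P$ such that*

$$
\mathrm E\|\widehat P-P_0\|_1\le(2K)^{C(\gamma)}(\eta+\varepsilon)^{1-\gamma}.
$$

*Proof.* Associate $N_0$ biallelic loci with each coordinate. Map a value $x$ to the integer of $[0,2N_0]$ nearest to $N_0+x\sqrt{N_0/2}$, and place that many copies of the first allele uniformly among the $2N_0$ positions. In the reverse direction, count these copies, add a uniform variable on $[-1/2,1/2]$, and rescale.

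For $p\in[1/4,3/4]$, a $\mathrm{Bin}(2N_0,p)$ variable plus this uniform variable is within $O(N_0^{-1/2})$ in $L^1$ of $\mathcal N(2N_0p,\,2N_0p(1-p))$ (see Carter, 2002). Take $p=1/2+\mu_{k,i}/\sqrt{8N_0}$, with $N_0$ a large multiple of $(dR/\varepsilon)^2$. The two maps then send the Gaussian mixture and the corresponding element of $\mathcal M_K^{1/4}$ within $\varepsilon$ of each other. Apply Theorem 1 to the transformed data and map the result back. Both maps contract the $L^1$ distance. ∎

## 5. Conclusion

When allele frequencies are bounded below, Hardy–Weinberg mixtures admit a polynomial-time oracle inequality that is nearly linear in the total variation bias, with a leading constant free of the number of loci. For polynomial statistical query estimators, the Hellinger inequality of penalized likelihood is out of reach: the bias must enter through a square root, and a power of $K$ must be paid.

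Three questions remain. We have not determined the best power of $K$, which lies between $(1-\gamma)/2$ and $C(b,\gamma)$. We have not optimized the remainder. Finally, the proof relies on hypercontractivity and does not cover arbitrarily rare alleles.

## Appendix A: Locating the populations

Let $q$ be a regular product distribution. Unless stated otherwise, norms in Appendices A and B are those of $L^2(q)$. Let the vector $x_l$ list an orthonormal basis of the centered functions of $y_l$. The functions of degree $j$ are spanned by the products of coordinates of $j$ distinct $x_l$. The operator $T_\rho$ multiplies them by $\rho^j$.

We use the hypercontractivity theorem (O'Donnell, 2014, Chapter 10): for $p\ge2$ and $0\le\rho\le\sqrt{b/p}$, one has $\|T_\rho f\|_{L^p(q)}\le\|f\|$. In particular,

$$
\|f\|_{L^p(q)}\le(p/b)^{j/2}\|f\|\quad\text{if $f$ has degree at most }j.\tag{7}
$$

From now on $\rho=\sqrt{b/(2m)}$.

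For $a=(a_l)$, put $e(a)=\prod_l(1+\langle a_l,x_l\rangle)$. Then $T_\rho e(a)=e(\rho a)$ and $1\le\|e(a)\|^2\le\exp|a|^2$. We can write $p_k/q=e(a_k)$, with $|a_k|^2\le|p_k-q|^2/b$. The part of degree $j$ of $e(a)-e(a')$ has squared norm at most $|a^{\otimes j}-a'^{\otimes j}|^2/j!$. Summing over $j$ gives

$$
\|e(a)-e(a')\|^2\le(1+t^2)\exp(t^2)\,|a-a'|^2\qquad\text{for }|a|,|a'|\le t.\tag{8}
$$

Assign the loci independently and uniformly to $J=\lceil\eta^{-3/m}\rceil$ blocks $I_1,\dots,I_J$. Note that $J\lesssim1$. Put

$$
\beta_j(a)=\sum_{I\subset I_j,\ |I|=m+1}\ \prod_{l\in I}|a_l|^2 .
$$

In the factor of $e(\rho a)$ belonging to block $j$, the terms of degree above $m$ carry at most a fraction $\beta_j(a)$ of the squared norm. Call the partition *balanced for $a$* if $\sum_j\beta_j(a)\le\eta^2\exp|a|^2$. This sum has expectation at most $J^{-m}\exp|a|^2$. So for fixed $a$, the partition is balanced with probability at least $1-\eta$.

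**Lemma 3.** *Given $q$ and a partition, one can compute nonzero spaces $V_1,\dots,V_J$ of dimension at most $K$, where $V_j$ consists of functions of the first $j$ blocks. If the partition is balanced for $a_k$, the product $Z_j$ of the first $j$ block factors of $e(\rho a_k)$ satisfies*

$$
\operatorname{dist}^2(Z_j,V_j)\lesssim\|Z_j\|^2\exp(|a_k|^2)\,\theta_k .
$$

*Proof.* Let $V_0$ be the constants, and let $B_j$ be the space of functions of block $j$ of degree at most $m$. Let $\psi$ list an orthonormal basis of $V_{j-1}\otimes B_j$. Lemma 2 applies to $F=T_\rho\psi$. Let $V_j$ be the subspace that corresponds to the range of $\Pi$. Its orthonormal basis is a product of $j$ matrices with entries in $B_1,\dots,B_j$, so all these functions are computable.

The vector $p_k(F)=q(Z_j\psi)$ gives the coordinates of the projection of $Z_j$ on $V_{j-1}\otimes B_j$. Put $d_j=\operatorname{dist}^2(Z_j,V_j)/\|Z_j\|^2$. Projections and norms factorize over blocks, and $\|Z_j\|\ge1$. Hence

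$$
d_j\le d_{j-1}+\beta_j(a_k)+|(I-\Pi)p_k(F)|^2 .
$$

Sum over $j$ and use Lemma 2. ∎

*Proof of Proposition 1.* Put

$$
R^2=\frac{4\ln(16K)}{b\rho^2},\qquad R'=2R+2\sqrt{\ln(20K)} .
$$

Choose $\eta_1\ge16\eta$ such that the relative squared error in Lemma 3 is at most $3/4$ whenever $|p_k-q|^2\le(R+R')^2+1$ and $\pi_k\ge\eta_1$. This is possible with $\eta_1\lesssim\eta$. Call $k$ *heavy* if $\pi_k\ge\eta_1$.

We construct, for $t=0,\dots,L$, a list of at most $2K$ regular product distributions on the first $t$ loci, such that every heavy $p_k$, restricted to these loci, is within $R+R'$ of a member. The case $t=0$ is trivial. Given the list for $t-1$, extend its members by the uniform distribution on locus $t$. This adds at most $1$ to the squared distances. The next two steps restore the radius and the size of the list, so nothing accumulates with $t$.

*Restoring the radius.* For a member $q$, draw a partition and apply Lemma 3. Let $\phi$ list an orthonormal basis of $V_J$, and define the probability distribution

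$$
\nu=q\,|\phi|^2/\dim V_J .
$$

Order the loci block by block, and let $\nu_l^y=\nu(\cdot\mid y_{<l})$. These conditional distributions are computable: later blocks are integrated out by a backward recursion on matrices of size at most $K$, and the current block involves a polynomial of degree at most $2m$.

Let $k$ be heavy, with $|p_k-q|^2\le(R+R')^2+1$, and suppose that the partition is balanced for $a_k$. Put $z=e(\rho a_k)/\|e(\rho a_k)\|$, which is positive. The distribution $\tilde p=qz^2$ is a product, with marginals

$$
\tilde p_l\propto\big((1-\rho)q_l+\rho p_{k,l}\big)^2/q_l .
$$

Some unit vector $f\in V_J$ has $q(zf)\ge1/2$, and $|f|\le|\phi|$ pointwise. Hence $\sum_y\sqrt{\tilde p(y)\nu(y)}\ge1/(2\sqrt K)$.

Define $H(y)=\prod_l\sum_a\sqrt{\tilde p_l(a)\nu_l^y(a)}$. Summing out the coordinates from last to first gives the classical identity

$$
\sum_y\sqrt{\tilde p(y)\nu(y)}\,/H(y)=1 .
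$$

So the set $\{H>1/(4\sqrt K)\}$ has $\sqrt{\tilde p\nu}$-mass at least $1/(4\sqrt K)$. By Cauchy–Schwarz, its $\nu$-probability is at least $1/(16K)$. On this set,

$$
\sum_lh^2(\tilde p_l,\nu_l^y)\le-2\ln H(y)\le\ln(16K).
$$

For a distribution $\lambda$ on the alleles of locus $l$, let

$$
\Psi_l(\lambda)=\frac1\rho\Big(\frac{\sqrt{q_l\lambda}}{\sum_a\sqrt{q_l(a)\lambda(a)}}-(1-\rho)q_l\Big).
$$

Then $\Psi_l(\tilde p_l)=p_{k,l}$. The denominator is at least $\sqrt b$, so $|\Psi_l(\lambda)-\Psi_l(\lambda')|\le2h(\lambda,\lambda')/(\rho\sqrt b)$.

Draw $y$ from $\nu$, and project each $\Psi_l(\nu_l^y)$ on the convex set of probability vectors with entries at least $b$. With probability at least $1/(32K)$ over the partition and $y$, the resulting product distribution is within $R$ of $p_k$. Repeat the experiment $\lceil32K\ln(KL/\eta)\rceil$ times for each member $q$. With probability at least $1-\eta/L$, every heavy $p_k$ is within $R$ of one of the candidates obtained.

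*Restoring the size.* Choose a maximal family of candidates at mutual distances above $R'$. If it has fewer than $2K$ elements, return it. Otherwise take $2K$ of its elements $c_1,\dots,c_{2K}$. Represent $y$ by its vector of allele indicators, and partition the $y$'s into the Voronoi cells $S_i$ of the $c_i$.

Estimate the matrix $(P_0(S_i\times S_j))_{i,j}$ within $\eta$ in operator norm, and let $\Pi$ project on its $K$ leading eigenvectors. Since $\sum_i|\Pi\mathbf e_i|^2=K$, some coordinate vector has $|\Pi\mathbf e_i|^2\le1/2$. Delete that candidate $c_i$ and start again.

It suffices to show that a candidate $c_i$ within $R$ of a heavy $p_k$ is never deleted. Hoeffding's inequality in the direction $c_j-c_i$ gives, for $j\ne i$,

$$
p_k(S_j)\le\exp\big(-(R'/2-R)^2\big)=1/(20K).
$$

So $v_k=(p_k(S_j))_j$ is within $0.15$ of $\mathbf e_i$. The estimated matrix is within $2\eta$ of $\sum_k\pi_kv_kv_k^\top$. As in Lemma 2, $|(I-\Pi)v_k|^2\le4\eta/\pi_k\le1/4$. Thus $|\Pi\mathbf e_i|^2\ge1-0.65^2>1/2$.

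A union bound over $t$ completes the proof. ∎

## Appendix B: Squaring the error

*Proof of Proposition 2.* Perform the following construction for each reference $q$ of Proposition 1. Apply Lemma 2 to $F=\rho\,(x_l)_l$, and let $W$ be the range of the projection. Then draw a partition. Apply Lemma 3 with the blocks in increasing order to obtain the spaces $V_j$. Apply it in decreasing order to obtain spaces $V'_j$ of functions of the blocks after $j$. The spaces $V_0$ and $V'_J$ are the constants.

Fix a heavy $k$ and a reference close to it, so that $|a_k|^2\le C\ln(2K)$. Let $\tilde a_k$ be the projection of $a_k$ on $W$. Since $p_k(F)=\rho a_k$,

$$
|a_k-\tilde a_k|^2\lesssim\theta_k,\qquad|\tilde a_k|\le|a_k|.\tag{9}
$$

With probability at least $1-2K\eta$, the relevant partitions are balanced for $a_k$ and $\tilde a_k$, for all heavy $k$. We work on this event.

*Step 1: approximating $e(\rho\tilde a_k)$.* Let $e_j(a)$ be the factor of $e(a)$ belonging to block $j$, truncated at degree $m$. It is a polynomial of degree at most $m$ in $a$. So $E_j=\operatorname{span}\{e_j(a):a\in W\}$ is computable and has dimension at most $(K+1)^m$.

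Put $z_j=e_j(\rho\tilde a_k)\in E_j$. By balance, any product of consecutive $z_j$ is within $\lesssim\eta$ of its untruncated version. Let $u_j$ be the projection of $z_1\cdots z_j$ on $V_j$, and $v_j$ that of $z_{j+1}\cdots z_J$ on $V'_j$. By Lemma 3, (8) and (9), both projection errors are $\lesssim\sqrt{\theta_k}$. In particular $\|u_{j-1}z_j-u_j\|\lesssim\sqrt{\theta_k}$. In the identity

$$
z_1\cdots z_J=u_J+\sum_{j=1}^J(u_{j-1}z_j-u_j)\,z_{j+1}\cdots z_J,
$$

replace $z_{j+1}\cdots z_J$ by $v_j$. The two factors of each error term depend on disjoint blocks, so their norms multiply. The total error is $\lesssim\theta_k$.

Take the union of orthonormal bases of the spaces $V_{j-1}\otimes E_j\otimes V'_j$ and $V_j\otimes V'_j$. This family has $\lesssim1$ elements and does not depend on $k$. We have shown that $e(\rho\tilde a_k)$ is within $\lesssim\theta_k$ of a combination of them with coefficients $\lesssim1$.

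*Step 2: removing $\rho$.* Let $D=\lceil\ln(1/\eta)/(m\ln(1/\rho))\rceil$. Let $\mathcal D$ multiply the part of degree $j$ by $\rho^{-j}$ for $j\le D$, and by zero for $j>D$. Its norm is at most $\rho^{-D}\lesssim1$, and

$$
\|\mathcal De(\rho\tilde a_k)-e(\tilde a_k)\|\le\rho^{mD}\|e(\rho^{-m}\tilde a_k)\|\lesssim\eta .
$$

For $f$ in the family of Step 1, $T_tf(y)$ is a polynomial in $t$ given by a product of matrices. Its coefficients are the homogeneous parts of $f$ at $y$, so $\mathcal Df$ is computable. Thus a combination $f_k$ of the functions $\mathcal Df$, with coefficients $\lesssim1$, satisfies

$$
\|f_k-e(\tilde a_k)\|\lesssim\theta_k.\tag{10}
$$

*Step 3: returning to $a_k$.* We have $q\,e(\tilde a_k)=p_k\prod_l(1-\lambda_l)$, where

$$
\lambda_l=\langle a_{k,l}-\tilde a_{k,l},x_l\rangle\,q_l/p_{k,l}.
$$

Under $p_k$, the $\lambda_l$ are independent and centered, with variances at most $|a_{k,l}-\tilde a_{k,l}|^2/b$. Put $P_k=p_k\otimes p_k$, $Q=q\otimes q$ and $\lambda(y,y')=\sum_l(\lambda_l(y_l)+\lambda_l(y'_l))$. By (9), $\sigma^2:=P_k(\lambda^2)\lesssim\theta_k$. Raise the threshold on $\pi_k$ to some $\eta_2\lesssim\eta$ that ensures $\sigma\le1$.

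Expanding the product over the $2L$ coordinates gives

$$
Q\,e(\tilde a_k)^{\otimes2}=P_k\,(1-\lambda+\xi),\qquad P_k(\xi^2)\le\exp(\sigma^2)-1-\sigma^2\le\sigma^4 .
$$

Therefore

$$
\big\|Q\,e(\tilde a_k)^{\otimes2}(1+\lambda)-P_k\big\|_1=P_k\big(|\xi(1+\lambda)-\lambda^2|\big)\le3\sigma^2\lesssim\theta_k .
$$

By regularity, $\operatorname{Var}_Q\lambda\le\sigma^2/b$ and $|Q(\lambda)|\le\sigma|p_k-q|\sqrt{2/b}$. So $\|1+\lambda\|_{L^2(Q)}\lesssim1$. By (10) and Cauchy–Schwarz,

$$
\|Q\,(f_k\otimes f_k)(1+\lambda)-P_k\|_1\lesssim\theta_k .
$$

Multiply by $\pi_k$ and sum over the $k$ with $\pi_k\ge\eta_2$. The other populations have total weight at most $K\eta_2\lesssim\eta$. Take as the $F_i$ the products $\mathcal Df\otimes\mathcal Df'$, multiplied by $\rho^{2D}$, for all references $q$. Expanding $f_k\otimes f_k$ gives (5). ∎

## Appendix C: Fitting the linear model

The terms of (5) may be nearly dependent. We use a basis adapted to the $L^1$ norm, as in Clarkson (2005).

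**Lemma 4.** *Let $\Phi$ be a computable map into $\mathbb R^d$ with $|\Phi|\le B$, and let $0<\lambda\le1\le B$, with $d$, $B$ and $1/\lambda$ polynomial. Put $\kappa_d=4(d+1)^{3/2}$. One can compute a linear image $\Phi^*$ of $\Phi$, with at most $d$ coordinates, such that*

$$
|a|\le\mu(|\langle a,\Phi^*\rangle|)\le\kappa_d|a|\quad\text{for all }a,\qquad|\Phi^*|\le\kappa_d(B/\lambda)^2 .
$$

*Moreover, every $\langle a,\Phi\rangle$ is within $2\lambda|a|$ in $L^2(\mu)$ of some $\langle a',\Phi^*\rangle$ with $|a'|\le B|a|$.*

*Proof.* Estimate $\mu(\Phi\Phi^\top)$ within $\lambda^2$, and keep the eigenvectors whose eigenvalues exceed $2\lambda^2$. On the discarded space, $\mu(\langle a,\Phi\rangle^2)\le3\lambda^2|a|^2$. On the retained space, the norm $a\mapsto\mu(|\langle a,\Phi\rangle|)$ lies between $\lambda^2|a|/B$ and $B|a|$. By Hoeffding's inequality and a net, a simulated sample of polynomial size approximates this norm uniformly within a factor $2$.

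The ellipsoid method approximates the empirical norm by a Euclidean one within a factor $(d+1)^{3/2}$, in polynomial time (Grötschel, Lovász and Schrijver, 1988, Theorem 4.6.1). Use orthonormal coordinates for that Euclidean norm and rescale. The stated bounds follow, with $a'$ corresponding to the projection of $a$ on the retained space. ∎

If $\Phi^*$ has no coordinates in one of the applications below, then $1\lesssim\eta$ and $\widehat u=0$ suffices. Otherwise put

$$
Z=\mu(|\Phi^*|)\in[1,d\kappa_d],\qquad\nu=\mu|\Phi^*|/Z,\qquad g=\Phi^*/|\Phi^*|,
$$

with $g=0$ where $\Phi^*=0$. Expectations under $\nu$ can be estimated by sampling from $\mu$. Jensen's inequality gives

$$
\nu(gg^\top)\succeq Z^{-2}I.\tag{11}
$$

*Proof of Proposition 3.*

*Step 1: a change of reference.* Let $\mathcal A_0$ be the space of additive functions that are centered under every $Q_i$. Let $x$ list a basis of $\mathcal A_0$ that is orthonormal in $L^2(Q_1)$. By regularity, $C_i=Q_i(xx^\top)$ satisfies $bI\preceq C_i\preceq b^{-1}I$.

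Among additive functions, the orthogonal complement of $\mathcal A_0$ in $L^2(Q_i)$ has dimension at most $N$ and contains the constants. Let $\chi_i$ list an orthonormal basis of it, starting with $1$. Then $\ell_i=\langle c_i,\chi_i\rangle+\langle v_i,x\rangle$, with $|c_i|,|v_i|\lesssim1$.

Let $E_i$ be the event that $|F_i|$ or $|\chi_i|$ exceeds $\eta^{-2}$. It has $Q_i$-probability at most $(1+N)\eta^4$. By Hölder's inequality and (7), $Q_i(|F_i\ell_i|\mathbf 1_{E_i})\lesssim\eta$. Apply Lemma 4 with $\lambda=\eta$ to

$$
\Phi=\big((Q_i/\mu)\,F_i\,\chi_i\,\mathbf 1_{E_i^c}\big)_{i\le N},
$$

for which $d\le N^2$ and $B\lesssim\eta^{-4}$. With $G=(g,\ g\otimes x)$, we obtain from (5) and Cauchy–Schwarz a vector $\beta$ such that

$$
u=\nu\langle\beta,G\rangle,\qquad\|P_0-u\|_1\lesssim\eta,\qquad|\beta|\lesssim\eta^{-4}.\tag{12}
$$

Moreover $\nu\le\Lambda_0\mu$, with $1\le\Lambda_0\lesssim\eta^{-10}$.

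*Step 2: moments and spectrum of $G$.* Write $\nu=\sum_i\nu_i$, where $\nu_i=\nu Q_i/(N\mu)\le\Lambda_0Q_i$. Let $f$ have degree at most two, let $1\le p\le4m$, and put $t=2+\ln\Lambda_0$. Hölder's inequality and (7) give

$$
\|f\|_{L^p(\nu_i)}\le\Lambda_0^{1/(pt)}\|f\|_{L^{pt}(Q_i)}\lesssim\|f\|_{L^2(Q_i)}.\tag{13}
$$

Since $|g|\le1$, it follows that $\|\langle a,G\rangle\|_{L^{4m}(\nu)}\le H|a|$ for a known $H$ with $1\le H\lesssim1$.

Let $\Gamma=\nu(GG^\top)$. Its diagonal block belonging to $g\otimes x$ is

$$
\sum_i\nu_i(gg^\top)\otimes C_i+\sum_i\nu_i\big(gg^\top\otimes(xx^\top-C_i)\big).
$$

By (11), the first sum is at least $2\tau I$, where $\tau=b/(2d^2\kappa_d^2)$ and $1/\tau\lesssim1$.

The second sum has Frobenius norm $\lesssim1$. To see this, write $x=S\xi$, where $\xi$ lists the centered orthonormal functions of the $2L$ coordinates under $Q_i$. Then $\|S\|^2\le1/b$, and $\xi$ consists of independent groups, each of squared length at most $1/b$. Hence $\operatorname{Var}_{Q_i}(x^\top Ax)\le C\|A\|_F^2$ for every matrix $A$. By duality and (13), each matrix $\nu_i(g_jg_{j'}(xx^\top-C_i))$ has Frobenius norm $\lesssim1$, and there are $\lesssim1$ of them.

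The second sum therefore has $\lesssim1$ eigenvalues of modulus above $\tau$. By Weyl's inequality and interlacing, $\Gamma$ has only $\lesssim1$ eigenvalues below $\tau$, however large $L$ is.

*Step 3: reduction to small dimension.* Apply Lemma 1 to $P_0$, $\nu$ and $G/H$, with $\delta=\eta^{10}$. Let $f=\langle a,G\rangle$ with $|a|=1$. Since $|u|(f^{2m})\le|\beta|H^{2m+1}$, Hölder's inequality and (12) give

$$
|P_0(wf)-u(f)|\le\|P_0-u\|_1^{1-\frac1{2m}}\,H\big(5/\delta+|\beta|H\big)^{\frac1{2m}}+|\beta|H^2\delta^{1/2}\lesssim\eta .
$$

As $u(G)=\Gamma\beta$, an estimate $\widehat v$ of $P_0(wG)$ within $\eta$ satisfies $|\widehat v-\Gamma\beta|\lesssim\eta$. Let $\widehat\Gamma$ estimate $\Gamma$ within $\min(\eta^5,\tau/2)$. Then $|\widehat v-\widehat\Gamma\beta|\lesssim\eta$.

Let $\mathcal N$ be spanned by the eigenvectors of $\widehat\Gamma$ with eigenvalues below $\tau/2$. By Step 2, $\dim\mathcal N\lesssim1$. Let $\widehat\beta\in\mathcal N^\perp$ be such that $\widehat\Gamma\widehat\beta$ is the projection of $\widehat v$ on $\mathcal N^\perp$. The distance from $\beta$ to $\mathcal N+\mathbb R\widehat\beta$ is then $\lesssim\eta$.

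Let $\Phi'$ be $|\Phi^*|$ times the coordinates of $G$ in an orthonormal basis of $\mathcal N+\mathbb R\widehat\beta$. It is polynomially bounded and has $d'\lesssim1$ coordinates. Since $\|\nu\langle a,G\rangle\|_1\le H|a|$, there is a vector $a$ with $|a|\lesssim\eta^{-4}$ and $\|P_0-\mu\langle a,\Phi'\rangle\|_1\lesssim\eta$.

*Step 4: the final fit.* Apply Lemma 4 to $\Phi'$ with $\lambda=\eta^5$, and let $\Phi^*$, $Z$ and $g$ now denote its output. Some $u^*=\mu\langle a^*,\Phi^*\rangle$ satisfies $\|P_0-u^*\|_1\lesssim\eta$. By (11), $\Gamma^*=\mu(|\Phi^*|gg^\top)\succeq Z^{-1}I$, and $u^*(g)=\Gamma^*a^*$.

Put $\widehat a=(\Gamma^*)^{-1}P_0(g)$ and $\widehat u=\mu\langle\widehat a,\Phi^*\rangle$. Since $|g|\le1$,

$$
\|\widehat u-u^*\|_1\le\kappa_{d'}|\widehat a-a^*|\le\kappa_{d'}Z\,\|P_0-u^*\|_1\lesssim\eta .
$$

Estimating $\Gamma^*$ and $P_0(g)$ with inverse polynomial accuracy adds at most $\eta$. The ratio $\widehat u/\mu$ is polynomially bounded by Lemma 4. ∎
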